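# A Sandwich Theorem for Projected Model Counting and its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected model counting (PMC) is the task of counting the assignments to a set $P$ of variables that extend to a model of a CNF formula $F$. The known exact algorithms are double exponential in the treewidth. We show that one exponential disappears if we are also given an attempt $G$ at encoding the negation, provided that $F\wedge G$ has small treewidth. The error is at most the number of assignments on which the attempt is wrong.

More precisely, let $A$ and $B$ be the sets of projected models of arbitrary CNF formulas $F$ and $G$, and let $k$ be the primal treewidth of $F\wedge G$. Our randomized algorithm takes time $2^{O(k^2)}$ times a polynomial, and with probability at least $3/4$ it returns an integer $c$ with
$$|A\setminus B|\le c\le 2^{|P|}-|B\setminus A| .$$
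If $B$ is the complement of $A$, a deterministic variant counts exactly. Unless Clique has a randomized fixed-parameter algorithm, the exponent $k^2$ is optimal, and computing either end of the interval takes double exponential time.

## 1 Introduction

Many quantitative questions, such as the reliability of a network or the probability of a query, can be answered by counting the models of a Boolean formula (#SAT). Encodings often need auxiliary variables, which should not contribute to the count. This leads to *projected model counting* (PMC) [4], where we count the assignments to a set $P$ of variables that extend to a model of a formula $F$.

On formulas of treewidth $k$, dynamic programming solves #SAT in time single exponential in $k$ [23]. Fichte, Hecher, Morak, and Woltran [11] gave a double exponential algorithm for PMC. Building on Lampis and Mitsou [16], they showed that the second exponential is necessary under the exponential time hypothesis (ETH). Later work extended the upper bound to quantified formulas [8] and developed a solver [10]. One can avoid the second exponential by approximating. The approximation schemes for tree automata and DNNF circuits [2, 18] achieve relative error $\varepsilon$ in time polynomial in $2^k$, the input size, and $1/\varepsilon$. They provide only the leading digits of the count, since each further digit multiplies the time bound by a constant.

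The lower bound of [11] only asks whether the count equals $2^{|P|}$. It therefore measures the cost of recognizing that some assignment does *not* extend to a model. Often we have separate knowledge about such assignments, for example a min–max theorem, or a list of obstructions that explains most failures. This knowledge can be written as a second formula $G$ with its own auxiliary variables. We determine how much such a formula helps, even when it errs in both directions.

**New Contributions.** Let $A$ and $B$ be the sets of projected models of $F$ and $G$, and let $k$ be the treewidth of $F\wedge G$.

1. We give a bounded-error randomized algorithm that finds an integer between $|A\setminus B|$ and $2^{|P|}-|B\setminus A|$ in time $2^{O(k^2)}(\|F\|+\|G\|)^{O(1)}$ (Corollary 1). No logical relation between $F$ and $G$ is assumed. The answer differs from $|A|$ by at most the number of assignments that lie in both sets or in neither, however small that number is.
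2. If $B$ is the complement of $A$, we compute $|A|$ exactly and deterministically within the same time. Both results also hold for pairs of nondeterministic automata, in quasi-polynomial time (Corollary 2).
3. We prove three limits, assuming that Clique has no randomized fixed-parameter algorithm (Theorems 2 and 3). The exponent $k^2$ cannot be replaced by an effective $o(k^2)$. Double exponential time is needed to compute an end of the interval, or to improve the error bound by any constant factor. It is also needed if $F$ and $G$ have small treewidth only separately.

We are not aware of an earlier algorithm for the first task that avoids the second exponential. The complementary case is the easy one. There, the protocol of Aho, Ullman, and Yannakakis [1] bounds the rank of the projected function at every bag. Tables can then be compressed in the spirit of the rank-based approach [6] and of Carathéodory recombination [17].

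In general, the protocols at different bags describe different functions, and their disagreements add up along the decomposition. We also cannot compute the permitted error, or even test whether it is zero. Our algorithm therefore first fits a low-rank function, in a way that resembles tensor cross approximation [21]. It then estimates the number of models of a rounded version of this function, with an error much smaller than the error of the fit. Finally, it uses the error of a second fit to find a direction in which the estimate can safely be moved.

The estimation step uses barycentric spanners [3] and the peeling of coresets due to Varadarajan and Xiao [24]. A related reduction of the sample space was recently used to estimate total variation distances [5].

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $1_Z$ for the indicator function of a set $Z$. Logarithms have base 2. For a nonnegative measure $\rho$ on a finite set and a function $h$, let $\rho(h)=\sum_u\rho(u)h(u)$, $\rho(Z)=\rho(1_Z)$, and $\|h\|_\rho=\rho(h^2)^{1/2}$.

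**Projected Model Counting.** Formulas are in CNF, and $\|F\|$ is the size of $F$. A *projected model* of $F$ is an assignment to $P$ under which $F$ is satisfiable. A *sandwich instance* is a triple $(F,G,P)$, where $P$ is a set of variables of $F\wedge G$. Throughout, $A$ and $B$ denote the sets of projected models of $F$ and $G$.

An assignment is *undecided* if it lies in both sets or in neither, and $U$ is the set of undecided assignments. The instance is *complementary* if $U=\emptyset$. An integer $c$ is a *valid answer* if
$$|A\setminus B|\le c\le 2^{|P|}-|B\setminus A| .$$
This interval contains $|A|$ and has length $|U|$. If $F\wedge G$ is unsatisfiable and $P$ is the set of shared variables, the valid answers are precisely the model counts of the Craig interpolants of $F$ and $G$.

**Example 1.** Let $P=\{p_1,p_2,p_3\}$, $F=(\neg a\vee p_1)\wedge(a\vee p_2)$, and $G=\neg p_1\wedge\neg p_3$. Then $A$ contains the six assignments other than $000$ and $001$, and $B=\{000,010\}$. Hence $U=\{001,010\}$, and the valid answers are 5, 6, and 7.

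**Computational Complexity.** Subexponential algorithms for 3-SAT were reported in 2026 (see [19]), so we do not assume ETH. All our little-$o$ bounds are *effective*: $h=o(g)$ means that from $j$ one can compute a point beyond which $h\le g/j$. Our lower bounds use the following hypothesis.

> **(H)** No bounded-error randomized algorithm decides the satisfiability of formulas $\varphi$ with $N$ variables and unrestricted clause length in time $2^{o(N)}\|\varphi\|^{O(1)}$.

A clique of size $j$ in a graph with $q$ vertices has a polynomial-size encoding with $j\lceil\log q\rceil$ variables. Hence (H) holds unless Clique has a bounded-error fixed-parameter algorithm. The argument appears in [7, 19] for deterministic algorithms and applies unchanged to randomized ones.

**Tree Decompositions and Treewidth.** The primal graph of a formula joins two variables if they share a clause. A *tree decomposition* (TD) assigns a bag $\chi(t)$ of vertices to each node $t$ of a tree. Every edge lies in some bag, and the bags containing a given vertex form a nonempty subtree. The width is the largest bag size minus one, and the treewidth is the least width of a TD. The treewidth of a sandwich instance is that of the primal graph of $F\wedge G$.

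A TD of width at most $2k+1$ of a graph of treewidth $k$ can be found in time $2^{O(k)}$ times a polynomial [15]. We use *nice* TDs. Their root and leaf bags are empty, and each inner node introduces one vertex, removes one vertex, or joins two children with equal bags.

## 3 Dynamic Programming on TDs with Weighted Tables

We first isolate the information that our algorithm needs from a TD.

Let $T$ be a rooted tree with $n\ge1$ inner nodes, each with two children. Each leaf $t$ carries a finite alphabet and a rational probability distribution $\pi_t$ with full support. A *word* assigns a letter to every leaf, and $\mu$ is the product distribution on words. A *row* at a node $t$ assigns letters to the leaves below $t$, and a *context* assigns letters to the other leaves. A row $u$ and a context $v$ form a word $uv$.

**Definition 1.** A *tree instance of width $m\ge2$* consists of $T$, $\mu$, and two sets $A,B$ of words with the following property. At every inner node $t$, each row $u$ has sets $X_t(u),Y_t(u)\subseteq[m]$ and each context $v$ has sets $X'_t(v),Y'_t(v)\subseteq[m]$ such that
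$$uv\in A\iff X_t(u)\cap X'_t(v)\ne\emptyset,\qquad uv\in B\iff Y_t(u)\cap Y'_t(v)\neq\emptyset .$$
An algorithm receives $T$ and the $\pi_t$, whose encoding length is the *size* of the instance. It has oracles for $X_t(u)$, for $Y_t(u)$, and for membership in $A$ and $B$. The set $U$ is defined as before.

**Lemma 1.** *A sandwich instance of treewidth $k$ with $|P|\ge2$ yields a tree instance of width $2^{O(k)}$ with the same sets $A,B$ and with uniform $\mu$. The construction and each oracle call take time $2^{O(k)}(\|F\|+\|G\|)^{O(1)}$.*

*Proof.* Take a nice TD of width at most $2k+1$. For each $p\in P$, attach a leaf with alphabet $\{0,1\}$ to the node that removes $p$. Delete all subtrees without such a leaf, and suppress nodes with one child.

For an inner node $t$, let $V_t$ be the set of variables removed at or below $t$. Let $F_t$ consist of the clauses of $F$ that meet $V_t$. These clauses use only variables in $V_t\cup\chi(t)$.

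Let $X_t(u)$ contain the assignments $\alpha$ to $\chi(t)$ for which $F_t$ is satisfiable under $u\cup\alpha$. Let $X'_t(v)$ contain those $\alpha$ that agree with $v$ and for which $F\setminus F_t$ is satisfiable under $v\cup\alpha$. These sets intersect exactly if $uv\in A$. Define $Y_t$ and $Y'_t$ from $G$ in the same way. An oracle call amounts to $2^{O(k)}$ satisfiability tests on formulas of treewidth at most $k$ [23]. ∎

**Example 2.** Consider two nondeterministic automata with at most $m$ states each, restricted to words of a given length. They form a tree instance of width $m$ whose inner nodes correspond to the prefix lengths. The set $X_t(u)$ contains the states of the first automaton that the prefix $u$ reaches, and $X'_t(v)$ contains those from which the suffix $v$ is accepted.

**Example 3.** Let $H=(V,E)$ be a bipartite graph of treewidth $k$. Let $A$ consist of the subsets of $E$ that contain a perfect matching, and let $B$ be its complement. A TD gives a binary tree with leaf set $E$ in which each inner node has a partition $V=V_1\cup\chi\cup V_2$ with $|\chi|=O(k)$. The edges below the node (side 1) lie within $V_1\cup\chi$, and the others (side 2) lie within $V_2\cup\chi$. As indices for $A$ we use the subsets of $\chi$ that side 1 can match together with all of $V_1$.

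For $S\subseteq\chi$, let $d_i(S)+|V_i|/2$ be the least number of vertices of $V_i$ that, together with $S$, cover the chosen edges of side $i$. By König's theorem, a word is in $B$ exactly if $d_1(S)+d_2(S)+|S|<|\chi|/2$ for some $S$.

We have $d_i(\chi)\le\min\{0,d_i(S)\}$. So a value $d_i(S)<-|\chi|/2$ puts the word in $B$ regardless of the other side, and this needs one index per side. Otherwise, only half-integers $d_1(S)$ between $-|\chi|/2$ and $|\chi|$ matter, and we use the indices $(S,d_1(S))$. This is a complementary instance of width $2^{O(k)}$, and its oracles reduce to bipartite matching.

**Dynamic Programming.** A *table* at $t$ is a probability distribution on rows, stored as a list of the rows with positive weight. A *table algorithm* $\mathbb A$ replaces a table by one whose support is a subset of the old support.

> **Listing 1: Algorithm $\mathrm{DP}_{\mathbb A}$.**
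> 1. For each leaf $t$, set $\nu_t\leftarrow\pi_t$.
> 2. For each inner node $t$ in post-order, with children $t',t''$, set $\rho_t\leftarrow\nu_{t'}\otimes\nu_{t''}$ and $\nu_t\leftarrow\mathbb A(t,\rho_t)$.

Let $t_1,\dots,t_n$ be the inner nodes in post-order. Obtain $T_i$ from $T$ by deleting the proper descendants of $t_1,\dots,t_i$. Let $\mu_i$ be the product of the tables $\nu_t$ over the leaves of $T_i$. Then $\mu_0=\mu$, and $\mu_n$ is the root table. Moreover,
$$\mu_{i-1}=\rho_{t_i}\otimes\kappa_i,\qquad \mu_i=\nu_{t_i}\otimes\kappa_i, \tag{1}$$
where $\kappa_i$ is a distribution on contexts that is fixed before $t_i$ is processed.

For $i<n$, we view the rows of $\nu_t$ as the letters of a leaf $t$ of $T_i$. Then $T_i$ and $\mu_i$, with the restrictions of $A$ and $B$, form a tree instance of width $m$. We call it the *$i$-th truncation*.

**Observation 1.** *If $\mathbb A$ returns $\rho_t$ in expectation, conditioned on all earlier steps, then $\mathbb E\mu_i=\mu$ for all $i$.*

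Both of our table algorithms have this property, because they are built from the following operation.

**Lemma 2.** *Let $\rho$ be a rational measure, and let $\Psi$ be a list of rational-valued functions that includes the constant 1. In expected polynomial time one can draw a measure $\nu=\mathrm{Thin}(\rho,\Psi)$ with these properties.*

1. *It is supported on at most $|\Psi|$ points of the support of $\rho$.*
2. *It always satisfies $\nu(\psi)=\rho(\psi)$ for all $\psi\in\Psi$.*
3. *Its expectation is $\rho$.*

*Proof.* Let $M$ be the matrix of the values of $\Psi$ on the support of $\rho$, scaled to integers. The polytope $\{\nu\ge0: M\nu=M\rho\}$ contains $\rho$, and its vertices have at most $|\Psi|$ nonzero entries. Write $\rho$ as a convex combination of vertices, which takes polynomial time [13]. Draw a vertex with probability equal to its coefficient. ∎

By Cramer's rule, a common denominator of $\rho$, multiplied by one subdeterminant of $M$, is a common denominator of $\nu$.

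## 4 Counting Projected Models by Fitting and Estimating

Fix a tree instance. We describe the three steps of the algorithm here and prove their properties in Section 6.

**Step 1: Fitting.** Consider an inner node $t$ with table $\rho=\rho_t$. For $p,q\in[m]$, let $R_{pq}$ be the set of rows $u$ with $p\in X_t(u)$ and $q\in Y_t(u)$. A *threshold* is 0 or one of the numbers $\rho(R_{pq})$. For a threshold $\theta$, let
$$D_\theta(q)=\{p:\rho(R_{pq})>\theta\},\qquad E_\theta=\bigcup\{R_{pq}:\rho(R_{pq})\le\theta\}.$$

The following version of the protocol in [1] is played by a row $u$ and a context $v$. They maintain a set $L$, initially $[m]$. If $L$ is empty, the answer is 0. Otherwise, call $q$ *light* if $|L\cap D_\theta(q)|\le|L|/2$ and *heavy* if not, and play a round:

1. If $Y_t(u)$ contains a light $q$, the row names the least one, and $L$ becomes $L\cap D_\theta(q)$.
2. Otherwise the row passes. If $Y'_t(v)$ contains a heavy $q$, the context names the least one, and $L$ becomes $L\setminus D_\theta(q)$.
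3. If both pass, the answer is 1.

Every round that does not answer 1 at least halves $|L|$. So there are at most $(m+1)^{1+\log m}$ possible transcripts.

**Definition 2.** The list $\Phi_t$ of *features* consists of the following functions on the support of $\rho_t$:

- the constant 1 and the indicators of all sets $R_{pq}$ and $E_\theta$;
- for each threshold and each transcript, the indicator of the rows that act as in this transcript at each of their turns.

We write $\mathcal V_t$ for the real span of $\Phi_t$.

> **Listing 2: Table algorithm $\mathrm{FIT}(t,\rho_t)$.**
> Return $\mathrm{Thin}(\rho_t,\{\phi\phi':\phi,\phi'\in\Phi_t\})$.

The tables $\nu_t$ and $\rho_t$ then induce the same inner product on $\mathcal V_t$. Hence, for each function $z$ on the support of $\nu_t$, there is a unique $\Pi_tz\in\mathcal V_t$ that minimizes $\|z-\Pi_tz\|_{\nu_t}$. The map $\Pi_t$ is linear, and
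$$\|\Pi_tz-g\|_{\rho_t}=\|\Pi_tz-g\|_{\nu_t}\le\|z-g\|_{\nu_t}\qquad\text{for all }g\in\mathcal V_t. \tag{2}$$
We use these maps to extend $1_A$ from the root table back to all words.

**Definition 3.** Define $W_i$ on the support of $\mu_i$ as follows. Let $W_n=1_A$. For $i=n,\dots,1$ and each $v$ in the support of $\kappa_i$, let $W_{i-1}(\cdot\,v)=\Pi_{t_i}W_i(\cdot\,v)$.

A function $W$ on words has *rank at most $r$* if every inner node $t$ has vectors $x_t(u)\in\mathbb Q^r$ such that, for each fixed context $v$, the value $W(uv)$ is a linear function of $x_t(u)$.

**Observation 2.** *On the $i$-th truncation, $W_i$ has rank at most $\max_t|\Phi_t|^2$.*

*Proof.* At a leaf of $T_i$, let $x_t(u)$ be the unit vector of $u$. At an inner node with children $t',t''$, let
$$x_t(u'u'')=\Pi_t^{\top}\bigl(x_{t'}(u')\otimes x_{t''}(u'')\bigr).$$
This vector is indexed by the support of $\nu_t$. By induction on $j\ge i$, the value $W_i(w)$ is the standard inner product of $W_j$ with the tensor product of the vectors of $w$ at the leaves of $T_j$. For $j=n$, this expression is linear in $x_t(u)$ when the context at $t$ is fixed. ∎

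**Definition 4.** The *error* of a real function $W$ at a word $w$ is
$$e_W(w)=\max\bigl\{\min\{|W(w)|,|1-W(w)|\},\ 1_A(w)\,|1-W(w)|,\ 1_B(w)\,|W(w)|\bigr\}.$$
The *rounding* $f_W$ is 1 on $A\setminus B$ and 0 on $B\setminus A$. On $U$ it is 1 where $W\ge1/2$ and 0 elsewhere.

We always have $|f_W-W|\le e_W$. The mean $\mu(f_W)$ lies in the desired interval $[\mu(A\setminus B),\,1-\mu(B\setminus A)]$.

**Step 2: Estimating.** Let $W$ have rank at most $r$, and put $d=6(m+1)(r+1)^2$.

**Lemma 3.** *Let $R$ be a nonempty set of rows at an inner node $t$, given with their vectors $x_t(u)$. In polynomial time one can find a nonempty* core *$C\subseteq R$ with $|C|\le d$ such that, for every context $v$,*
$$\max_{u\in R}e_W(uv)\le d\max_{u\in C}e_W(uv).$$

*Proof.* Put $z(u)=(1,x_t(u))^{\otimes2}$, a vector of dimension $s=(r+1)^2$. For fixed $v$, each of $W$, $1-W$, and $W(1-W)$ is linear in $z(u)$.

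A finite set of rational vectors contains a basis of its span in which all its members have coefficients in $[-2,2]$ [3]. To find it, start with any basis and exchange a vector whenever a coefficient is larger in absolute value. Each exchange more than doubles the absolute value of a nonzero determinant of polynomial bit length, so polynomially many exchanges suffice. The largest absolute value of a linear function on the set is at most $2s$ times its largest absolute value on this basis.

Let $C$ be the union of such bases for $R$, for each set $\{u\in R:p\in X_t(u)\}$, and for each set $\{u\in R:q\in Y_t(u)\}$. Then $|C|\le(2m+1)s\le d$.

We bound the three terms of $e_W(uv)$ for $u\in R$. If $uv\in A$, choose $p\in X_t(u)\cap X'_t(v)$. All rows $u'$ in the basis for $p$ satisfy $u'v\in A$. Thus $|1-W(uv)|\le2s\,e_W(u'v)$ for one of them. The term for $B$ is symmetric.

For the remaining term, let $a(u)=\min\{|W(uv)|,|1-W(uv)|\}$. The value $|W(1-W)|$ equals $a(1-a)$ with $a\le1/2$ if $W\in[0,1]$, and it equals $a(1+a)$ otherwise. Therefore
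$$(a+a^2)/3\le|W(1-W)|\le a+a^2 .$$
So some $u'$ in the basis for $R$ satisfies $a(u)+a(u)^2\le6s\,(a(u')+a(u')^2)$. This implies $a(u)\le6s\,a(u')$. ∎

Let $b\ge1$ be the least integer such that every word has probability at least $2^{-b}$.

**Definition 5.** The *slices* of a table $\rho$ arise from the following process, which starts at time 0. Compute a core of the current support. Lower the weight of each row of the core at unit speed until one weight reaches zero, and repeat. Let $C(\tau)$ be the core in use at time $\tau$, with $C(\tau)=\emptyset$ once no weight is left. The slices are
$$\rho^{(0)}=\int_0^{2^{-b}}1_{C(\tau)}\,d\tau,\qquad \rho^{(j)}=\int_{2^{-j}}^{2^{-j+1}}1_{C(\tau)}\,d\tau\quad(1\le j\le b).$$

The process computes at most one core per row and ends by time 1. Hence the slices sum to $\rho$.

> **Listing 3: Table algorithm $\mathrm{EST}(t,\rho_t)$ for a function $W$ and an accuracy $\delta$.**
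> 1. Let $\Psi$ consist of the monomials of degree at most 3 in $x_t(u)$, and let $J=\lceil(b+1)(20nd^3/\delta)^2\rceil$.
> 2. For $0\le j\le b$ and $l\in[J]$, independently draw $\nu^{(j,l)}\leftarrow\mathrm{Thin}(\rho_t^{(j)},\Psi)$.
> 3. Return $\frac1J\sum_{j,l}\nu^{(j,l)}$.

**Step 3: Moving into the Interval.** An estimate of $\mu(f_{W_0})$ can still miss the interval, because $\mu(f_{W_0})$ may be one of its ends. The next quantities tell us on which side there is room.

**Definition 6.** Fix a run of $\mathrm{DP}_{\mathrm{FIT}}$. For $i\in[n]$, a context $v$ in the support of $\kappa_i$, and a set $Z$ of words, let
$$\ell_i(v)=\|e_{W_{i-1}}(\cdot\,v)\|_{\rho_{t_i}},\qquad \gamma_i(v,Z)=\nu_{t_i}(\{u:uv\in Z\}).$$
The *loss* of the run and its *share* on $Z$ are
$$\Lambda=\sum_{i,v}\kappa_i(v)\,\ell_i(v)^2,\qquad \Omega(Z)=\sum_{i,v}\kappa_i(v)\min\{\ell_i(v)^2,\gamma_i(v,Z)\}.$$

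To estimate the share, put
$$h_{i,Z}(uv)=e_{W_{i-1}}(uv)^2\cdot\min\{1,\gamma_i(v,Z)/\ell_i(v)^2\},$$
with value 0 if $\ell_i(v)=0$. Then $0\le h_{i,Z}\le e_{W_{i-1}}^2$, and (1) gives
$$\Lambda=\sum_{i=1}^n\mu_{i-1}(e_{W_{i-1}}^2),\qquad \Omega(Z)=\sum_{i=1}^n\mu_{i-1}(h_{i,Z}). \tag{3}$$

> **Listing 4: Algorithm SANDWICH.**
> 1. Set $K=24m^2n^2$ and $\varepsilon=1/(1280\,nK)$.
> 2. Perform two independent runs of the following. Execute $\mathrm{DP}_{\mathrm{FIT}}$. For $0\le i<n$, execute $\mathrm{DP}_{\mathrm{EST}}$ on the $i$-th truncation with $W_i$ and $\delta=\varepsilon/80$, and call its root table $\lambda_i$. Set $\hat\Lambda=\sum_{i<n}\lambda_i(e_{W_i}^2)$.
> 3. In the run with the smaller $\hat\Lambda$ (either run in a tie), set $f=f_{W_0}$ and $a=\lambda_0(f)$. For $\beta\in\{0,1\}$, let $U_\beta=\{w\in U:f(w)=\beta\}$.
> 4. In the other run, set $\hat\Omega_\beta=\sum_{i=1}^n\lambda_{i-1}(h_{i,U_\beta})$ and $s=2\varepsilon\hat\Lambda$.
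> 5. Return $a+s$ if $\hat\Omega_0\ge\hat\Omega_1$, and $a-s$ otherwise.

The sets $U_\beta$ are never listed. The algorithm only tests membership in them.

## 5 Runtime (Upper and Lower Bounds)

**Theorem 1.** *On a tree instance of width $m$ and size $S$, SANDWICH can be implemented with $m^{O(\log m)}S^{O(1)}$ bit operations and oracle calls, aborting with probability at most $1/20$.*

*Proof.* Call a quantity *small* if it is bounded by $m^{O(\log m)}S^{O(1)}$, with absolute constants.

There are at most $m^2+1$ thresholds, so $|\Phi_t|=m^{O(\log m)}$. All tables of $\mathrm{DP}_{\mathrm{FIT}}$ therefore have small support. A common denominator of $\nu_t$ is the product of those of its children and one subdeterminant of a small 0/1 matrix. Bit lengths thus add along the tree and remain small.

Each $\Pi_t$ is found by solving the normal equations. The recursion in Observation 2 uses each $\Pi_t$ once. Hence the vectors $x_t(u)$ and the values $W_i(w)$ have small bit length and are computable in a small number of steps. The same then holds for $e_{W_i}$, $f$, and $h_{i,U_\beta}$.

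In each execution of $\mathrm{DP}_{\mathrm{EST}}$, the number $b$ is bounded by the encoding length of the truncation. So $b$, $d$, and $J$ are small, and each returned table has at most $(b+1)J(r+1)^3$ rows. Slicing only subtracts weights and cuts at multiples of $2^{-b}$. A node therefore multiplies the common denominator by $2^bJ$ and by at most $(b+1)J$ subdeterminants. These depend on the vectors $x_t(u)$ and not on the weights, so bit lengths again add along the tree.

Finally, we implement each draw from a rational distribution by rejection sampling. We limit the number of trials so that the total probability of failure is at most $1/20$. ∎

For the lower bounds we use *layered automata*. These are nondeterministic automata for words of one fixed length, whose transitions may depend on the position.

Suppose such an automaton has $q$ states per position and reads blocks of $l$ bits. Encode the state at each position by $\lceil\log q\rceil$ auxiliary variables. Forbid each missing transition, non-initial first state, and non-accepting last state by one clause. The projected models of this formula are the accepted words, and its size is polynomial in $q$, $2^l$, and the word length. For two automata that read the blocks in the same order, the conjunction of the two formulas has treewidth $O(l+\log q)$.

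The next proof uses Razborov's sparse disjointness function [22], which Göös, Kiefer, and Yuan [12] used for a state lower bound on unambiguous automata. We chain many copies of it and invert its matrix, as is done for other matrices in counting reductions [9].

**Theorem 2.** *Under (H), no bounded-error algorithm computes $|A|$ for complementary sandwich instances of treewidth $k$ in time $2^{o(k^2)}(\|F\|+\|G\|)^{O(1)}$.*

*Proof.* Let $\varphi$ have clauses $C_1,\dots,C_M$ and, after padding, $N=s^2$ variables with $s\ge2$. Write $\#\varphi$ for its number of models. Put $q=2^s$ and identify assignments with tuples in $[q]^s$.

The alphabet has one *positive* letter for each pair $(a',a)\in[q]^2$ with $a'\ne a$, and $q-2$ *negative* letters for each pair $(a,a)$. Letters are encoded by $2s+1$ bits. A word has $M$ segments of $s$ letters each. Write $(a'_{j,i},a_{j,i})$ for the pair of the $i$-th letter of segment $j$. For $\sigma\in\{0,1\}$, let $A_\sigma$ consist of the bit strings that satisfy both of the following conditions.

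(i) All blocks encode letters, the number of negative letters has parity $\sigma$, and $(a_{j,1},\dots,a_{j,s})$ satisfies $C_j$ for each $j$.

(ii) For all $j<M$ and all $i$, we have $a_{j,i}\ne a'_{j+1,i}$.

The signed number of letters with pair $(a',a)$ is $Q(a',a)=1$ if $a'\ne a$, and $Q(a,a)=2-q$. We have
$$\sum_{a'}Q(a',a)=1,\qquad \sum_{a'\ne a_0}Q(a',a)=\begin{cases}q-1&\text{if }a=a_0,\\0&\text{otherwise.}\end{cases}$$
Summing over all $a'_{j,i}$ thus leaves only the terms in which all segments carry the same assignment. Hence
$$|A_0|-|A_1|=(q-1)^{s(M-1)}\cdot\#\varphi .$$

A deterministic layered automaton checks (i) with $O(1)$ states. A violation of (ii) can be guessed with $O(sq)$ states, by storing $i$ and $a_{j,i}$ until the next segment.

To verify (ii), take a family $\mathcal Z$ of subsets of $[s]\times[q]$ such that, for any two disjoint sets $I,I'$ of size $s$, some member contains $I$ and avoids $I'$. Universal sets give such a family of size $2^{O(s)}$ in time $2^{O(s)}$ [20]. For each $j<M$, the automaton guesses $Z_j\in\mathcal Z$. It checks that $(i,a_{j,i})\in Z_j$ and $(i,a'_{j+1,i})\notin Z_j$ for all $i$. It stores at most two members of $\mathcal Z$ at a time.

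Thus $A_\sigma$ and its complement have layered automata with $2^{O(s)}$ states and the same reading order. They give a complementary instance of treewidth $O(s)$ and size $2^{O(s)}\|\varphi\|^{O(1)}$. Solving both instances with the assumed algorithm determines $\#\varphi$ in time $2^{o(N)}\|\varphi\|^{O(1)}$, contrary to (H). ∎

The third part of the next theorem adapts an idea that Jukna [14] used for best-partition communication complexity.

**Theorem 3.** *Under (H), none of the following tasks has a bounded-error algorithm with running time $2^{2^{o(k)}}(\|F\|+\|G\|)^{O(1)}$.*

1. *Compute $|A\setminus B|$, or compute $2^{|P|}-|B\setminus A|$, for instances of treewidth $k$.*
2. *For a fixed $\alpha<1$, compute a number within $\alpha|U|$ of $|A|$ for instances of treewidth $k$.*
3. *Compute $|A|$ for complementary instances in which $F$ and $G$ separately have treewidth at most $k$.*

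*Proof.* Let $\varphi$ have $N$ variables and clauses $C_1,\dots,C_M$. Let $P$ consist of $2M$ copies $z_1,\dots,z_{2M}$ of its variables. Define two sets of assignments to $P$:

- $R$ requires, for all $j$, that $z_{2j-1}=z_{2j}$ and that $z_{2j}$ satisfies $C_j$;
- $R'$ requires $z_{2j}=z_{2j+1}$ for all $j<M$.

Then $|R\cap R'|=\#\varphi$. The number $|R|$ is the product of the model counts of the single clauses, so it is easy to compute.

We use two reading orders. The first reads the pairs $(z_1,z_2),(z_3,z_4),\dots$ and interleaves the bits within each pair. The second reads $z_1$, then the interleaved pairs $(z_2,z_3),(z_4,z_5),\dots$, and finally $z_{2M}$. The set $R$ needs $O(1)$ states in the first order, and $R'$ needs $O(1)$ states in the second.

In either order, the complements of $R$ and $R'$ need $O(N)$ states. Indeed, only $O(1)$ equalities between copies and clauses are partly read at any time. The automaton guesses which one fails and, for an equality, stores one position and one bit. All formulas below therefore have polynomial size and treewidth $O(\log N)$. For them, $2^{2^{o(k)}}\le2^{O(\sqrt N)}$.

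For the first two parts, let $A$ be the complement of $R\cap R'$, and let $B=\emptyset$. Then $U=R\cap R'$ and $|A\setminus B|=2^{|P|}-\#\varphi$. Exchanging $F$ and $G$ handles the other end of the interval. A number within $\alpha|U|$ of $|A|$ equals $2^{|P|}$ exactly if $\varphi$ is unsatisfiable.

For the third part, encode $A=R\setminus R'$ in the first order and its complement $\overline R\cup R'$ in the second. Then $|A|=|R|-\#\varphi$.

In each case we decide $\varphi$ in time $2^{O(\sqrt N)}\|\varphi\|^{O(1)}$, contrary to (H). ∎

## 6 Correctness of the Algorithm

We first show that the features separate $A$ from $B$ in every context, apart from a set of rows whose weight is controlled by $A\cap B$.

**Lemma 4.** *Consider a run of $\mathrm{DP}_{\mathrm{FIT}}$, an inner node $t$, and a context $v$. There are a $\{0,1\}$-valued function $g\in\mathcal V_t$ and a set $E$ of rows with the following properties.*

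1. *For every row $u\notin E$ of $\rho_t$, if $uv\in A$ then $g(u)=1$, and if $uv\in B$ then $g(u)=0$.*
2. *We have $\rho_t(E)=\nu_t(E)\le m^2\,\nu_t(\{u:uv\in A\cap B\})$.*

*Proof.* Let $\theta$ be the largest value $\rho_t(R_{pq})$ with $p\in X'_t(v)$ and $q\in Y'_t(v)$, or 0 if there is no such pair. Put $E=E_\theta$. Let $g(u)$ be the answer of the protocol with threshold $\theta$ on $u$ and $v$. Then $g$ is the sum of the features of those transcripts that have answer 1 and agree with the behaviour of $v$. So $g\in\mathcal V_t$.

Let $u\notin E$. Then $X_t(u)\subseteq D_\theta(q)$ for all $q\in Y_t(u)$. By the choice of $\theta$, we also have $X'_t(v)\cap D_\theta(q)=\emptyset$ for all $q\in Y'_t(v)$. The protocol thus maintains $X_t(u)\cap X'_t(v)\subseteq L$, and the answer 0 implies $uv\notin A$. If the answer is 1, then in the last round all of $Y_t(u)$ is heavy and all of $Y'_t(v)$ is light. Hence $uv\notin B$.

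The tables $\rho_t$ and $\nu_t$ agree on all features, so $\nu_t(E)=\rho_t(E)\le m^2\theta$. If $\theta>0$, then $\theta=\nu_t(R_{pq})$ for the maximizing pair, and every $u\in R_{pq}$ satisfies $uv\in A\cap B$. ∎

This already settles the complementary case.

**Proposition 1.** *If $U=\emptyset$, then $\mu(A)$ can be computed deterministically within the bound of Theorem 1.*

*Proof.* Run $\mathrm{DP}_{\mathrm{FIT}}$, letting Thin choose any vertex of its polytope. In Lemma 4, the set $E$ has weight zero, so $g=1_A(\cdot\,v)$ on the support of $\rho_t$. Since $\nu_t(g)=\rho_t(g)$, equation (1) gives $\mu_i(A)=\mu_{i-1}(A)$. Thus $\mu(A)=\mu_n(A)$, which we read off the root table. ∎

The next lemma says that a polynomial fraction of the loss is always accounted for by undecided words in the algorithm's own tables. It also says that a large share on a fixed set is evidence that the set is large.

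**Lemma 5.** *Every run of $\mathrm{DP}_{\mathrm{FIT}}$ satisfies $\Lambda\le K\,\Omega(U)$. For every fixed set $Z$ of words, $\mathbb E\,\Omega(Z)\le n\,\mu(Z)$.*

*Proof.* The second claim follows from $\Omega(Z)\le\sum_{i=1}^n\mu_i(Z)$ and Observation 1.

For the first, fix $i$ and a context $v$ in the support of $\kappa_i$. Write $\rho,\nu$ for the tables at $t_i$. Put $\gamma=\gamma_i(v,U)$ and $U_v=\{u:uv\in U\}$, and take $g$ and $E$ from Lemma 4. Every row of $\rho$ with $uv\in A\cap B$ lies in $E$. Therefore
$$\rho(E)\le\nu(E\cup U_v)\le m^2\gamma .$$

For any function $W$, the value $e_W(uv)$ is one of $|W(uv)|$ and $|1-W(uv)|$. So it differs from $|W(uv)-g(u)|$ by at most 1. Outside $E$ it is at most $|W(uv)-g(u)|$, and outside $E\cup U_v$ the two are equal. Together with (2), this gives
$$\begin{aligned}\ell_i(v)&\le\|W_{i-1}(\cdot\,v)-g\|_\rho+m\sqrt\gamma\\&\le\|W_i(\cdot\,v)-g\|_\nu+m\sqrt\gamma\\&\le\ell'_i(v)+2m\sqrt\gamma ,\end{aligned}$$
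where $\ell'_i(v)=\|e_{W_i}(\cdot\,v)\|_\nu$ for $i<n$. For $i=n$ we may take $\ell'_n(v)=0$, because $W_n=1_A$ is Boolean and agrees with $g$ outside $E\cup U_v$.

Squaring yields $\ell_i(v)^2\le(1+1/n)\,\ell'_i(v)^2+8nm^2\gamma$. This inequality is trivially also true with $\ell_i(v)^2$ in place of $\gamma$. Hence
$$\ell_i(v)^2\le(1+1/n)\,\ell'_i(v)^2+8nm^2\min\{\ell_i(v)^2,\gamma\}.$$

Let $L_i=\mu_i(e_{W_i}^2)$ for $i<n$, and let $L_n=0$. Let $\omega_i$ be the contribution of the index $i$ to $\Omega(U)$. Averaging over $v$ and using (1), we obtain
$$L_{i-1}\le(1+1/n)L_i+8nm^2\omega_i .$$
Since $(1+1/n)^n<3$, each $L_i$ is at most $24nm^2\,\Omega(U)$. Summing over $0\le i<n$ proves the claim. ∎

Next we show that the estimation error is small compared with the loss. This holds even for the mean of $f_W$, which may be exponentially larger than the loss.

**Lemma 6.** *Let $\lambda$ be the root table of $\mathrm{DP}_{\mathrm{EST}}$ on a tree instance, for a function $W$ and an accuracy $\delta$. Let $h$ be a fixed function such that $h=f_W$ or $0\le h\le e_W^2$. Then*
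$$\mathbb E\,|\lambda(h)-\mu(h)|\le\delta\,\mu(e_W^2).$$

*Proof.* Write $e=e_W$. In this proof, $\mu_i$ and $\kappa_i$ refer to the run of $\mathrm{DP}_{\mathrm{EST}}$. Condition on all steps before $t=t_i$, and let $\rho=\rho_t$. For a nonzero slice $\rho^{(j)}$, let $w_j$ be its total weight. Let $M_j(v)$ be the maximum of $e(uv)$ over the rows $u$ in its support.

*Slices with large errors have small weight.* Let $j\ge1$. A row of $\rho^{(j)}$ still has positive weight at every time $\tau<2^{-j}$. For such $\tau$, Lemma 3 gives
$$M_j(v)^2\le d^2\sum_{u\in C(\tau)}e(uv)^2 .$$
Integrating over $\tau<2^{-j}$ gives $2^{-j}M_j(v)^2\le d^2\rho(e(\cdot\,v)^2)$. Also, $w_j\le d\,2^{-j}$. For $j=0$ we have $w_0\le d\,2^{-b}$, and $M_0(v)^2\le2^b\mu(e^2)$ by the choice of $b$. In both cases,
$$\sum_v\kappa_i(v)\,w_jM_j(v)^2\le d^3\bigl(\mu_{i-1}(e^2)+\mu(e^2)\bigr). \tag{4}$$

*On each slice, $h$ is close to a cubic polynomial.* Fix $j$ and $v$. We claim that some polynomial of degree at most 3 in $x_t(u)$ is within $5M_j(v)^2$ of $h(uv)$ on the support of $\rho^{(j)}$.

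The zero polynomial works if $0\le h\le e^2$. It also works if $h=f_W$ and $M_j(v)>1$. In the remaining case, use $\psi(W(uv))$, where $\psi(z)=3z^2-2z^3$ is the usual amplification polynomial. It satisfies $|\psi(z)|\le5z^2$ for $|z|\le1$, and $1-\psi(z)=\psi(1-z)$. Since $|f_W-W|\le e\le M_j(v)\le1$, the claim follows.

*Summing the errors.* Thin preserves the total weight of a slice and the integral of every such polynomial. Therefore
$$\bigl|\nu^{(j,l)}(h(\cdot\,v))-\rho^{(j)}(h(\cdot\,v))\bigr|\le10\,w_jM_j(v)^2 .$$
Put $\Delta_{j,l}=(\nu^{(j,l)}\otimes\kappa_i)(h)-(\rho^{(j)}\otimes\kappa_i)(h)$. These variables are independent and have mean zero. By (4), their absolute values are at most $10d^3(\mu_{i-1}(e^2)+\mu(e^2))$.

We have $\mu_i(h)-\mu_{i-1}(h)=\frac1J\sum_{j,l}\Delta_{j,l}$. Its expected absolute value is at most its standard deviation, and hence at most
$$10d^3\sqrt{(b+1)/J}\,\bigl(\mu_{i-1}(e^2)+\mu(e^2)\bigr).$$
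Now remove the conditioning. By Observation 1, $\mathbb E\,\mu_{i-1}(e^2)=\mu(e^2)$. With our choice of $J$, step $i$ contributes at most $(\delta/n)\,\mu(e^2)$. Summing over the $n$ steps proves the lemma. ∎

**Theorem 4.** *On every tree instance, with probability at least $3/4$, SANDWICH returns a number in $[\mu(A\setminus B),\,1-\mu(B\setminus A)]$.*

*Proof.* Each of the two runs has a rounding $f_{W_0}$, which splits $U$ into two parts. We consider two events. Both are symmetric in the runs, so they do not depend on the choice made in line 3 of Listing 4.

The first event is that $\Omega(Z)\le40n\,\mu(Z)$ holds in each run, for both parts $Z$ defined by the other run. The runs are independent. By Lemma 5 and Markov's inequality, this event fails with probability at most $4/40$.

For the second event, condition on both executions of $\mathrm{DP}_{\mathrm{FIT}}$. The tables $\lambda_i$ of a run give four estimates: one for its loss $\Lambda$, one for the mean of its rounding, and two for its shares on the parts defined by the other run. By (3) and Lemma 6, each has expected absolute error at most $\varepsilon\Lambda/80$. The second event is that each of the eight estimates has error at most $\varepsilon$ times the loss of its run. It fails with probability at most $8/80$.

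With probability at least $1-\frac1{10}-\frac1{10}-\frac1{20}=\frac34$, both events hold and the algorithm does not abort. Assume this from now on. Let $\Lambda'$ and $\hat\Lambda'$ belong to the run of line 3. Let $\Lambda$, $\hat\Lambda$, and $\Omega$ belong to the run of line 4. Since $\varepsilon\le1/2$,
$$|a-\mu(f)|\le\varepsilon\Lambda'\le2\varepsilon\hat\Lambda'\le2\varepsilon\hat\Lambda=s. \tag{5}$$

The function $\Omega$ is subadditive, so Lemma 5 gives $\Omega(U_0)+\Omega(U_1)\ge\Lambda/K$. Let $\beta=0$ if $\hat\Omega_0\ge\hat\Omega_1$, and $\beta=1$ otherwise. Then
$$\Omega(U_\beta)\ge\frac{\Lambda}{2K}-2\varepsilon\Lambda\ge\frac{\Lambda}{4K}.$$
By the first event,
$$\mu(U_\beta)\ge\frac{\Lambda}{160\,nK}=8\varepsilon\Lambda\ge4\varepsilon\hat\Lambda=2s. \tag{6}$$

The target interval equals $[\mu(f)-\mu(U_1),\ \mu(f)+\mu(U_0)]$. If $\beta=0$, then by (5) the output $a+s$ lies in $[\mu(f),\mu(f)+2s]$. If $\beta=1$, the output $a-s$ lies in $[\mu(f)-2s,\mu(f)]$. By (6), the output is in the target interval in both cases. ∎

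**Corollary 1 (Sandwich theorem).** *For every sandwich instance $(F,G,P)$ of treewidth $k$, a randomized algorithm with running time $2^{O(k^2)}(\|F\|+\|G\|)^{O(1)}$ returns, with probability at least $3/4$, an integer $c$ such that*
$$|A\setminus B|\le c\le2^{|P|}-|B\setminus A| .$$
*For complementary instances, a deterministic algorithm computes $|A|$ within the same time.*

*Proof.* If $|P|\le1$, test every assignment. Otherwise, apply Lemma 1 and Theorems 1 and 4, where $m^{O(\log m)}=2^{O(k^2)}$. Multiply the output by $2^{|P|}$ and round down. The result stays in the interval because both ends are integers. The second claim follows from Proposition 1. ∎

The valid answers form an interval, so the median of independent repetitions reduces the failure probability exponentially. Theorem 4 and Proposition 1 allow any rational product distribution, so both also apply to weighted counting with such weights. Examples 2 and 3 give two further consequences.

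**Corollary 2.**

1. *Let $A,B\subseteq\Sigma^n$ be the sets of words of length $n$ accepted by two given nondeterministic automata with at most $m$ states each. An integer between $|A\setminus B|$ and $|\Sigma|^n-|B\setminus A|$ can be found with bounded error in time $m^{O(\log m)}(n|\Sigma|)^{O(1)}$. If $B=\Sigma^n\setminus A$, then $|A|$ can be computed deterministically in this time.*
2. *Suppose the edges of a bipartite graph of treewidth $k$ are present independently with given rational probabilities. The probability that a perfect matching exists can be computed exactly and deterministically in time $2^{O(k^2)}$ times a polynomial in the input size.*

## 7 Conclusions

An encoding of the negation removes the second exponential from projected model counting, as long as it shares a narrow TD with the input formula. The encoding may be incomplete or unsound, and each wrongly classified assignment costs at most one unit of error. Under (H), the error bound cannot be improved by a constant factor in less than double exponential time. Under the same hypothesis, the shared decomposition is necessary and the exponent $k^2$ is optimal.

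Our algorithm for general pairs is randomized, and we do not know a deterministic one with the same running time. We made no attempt to lower the degree of the polynomial factor, which is large. It would also be interesting to construct useful formulas $G$ automatically, for instance from the conflicts that a SAT solver finds on $F$.
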